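\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TML}{\mathsf{TML}}
\newcommand{\MT}{\mu\mathsf{TML}^2}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\TWOEXP}{\textsf{2-EXPTIME}}
\newcommand{\sg}{\mathsf{sg}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Fl}{\mathsf{Fl}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\First}{\mathit{First}}
\newcommand{\Last}{\mathit{Last}}
\newcommand{\Link}{\mathit{Link}}
\newcommand{\Nat}{\mathbb{N}}
\renewcommand{\phi}{\varphi}

\title{Two variable fragment of the term modal $\mu$-calculus}
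\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Padmanabha and Ramanujam showed that two variable term modal logic, without equality or constants, is decidable. We add modally guarded fixed points, which may carry both variables and recurse through quantifiers. We then classify satisfiability, over arbitrary frames, by the operators through which a least fixed point may recurse.

Over increasing agent models the problem is \TWOEXP-complete if no least fixed point recurses through both a universal quantifier and a greatest fixed point. Without this restriction it is $\Sigma^0_1$-complete. Over constant agent models it is \TWOEXP-complete if no least fixed point recurses through a universal quantifier. Without this restriction it is undecidable, even for formulas with no greatest fixed points.

The undecidability proofs use one quantified variable and predicates of arity at most one. Hence the one variable first order modal $\mu$-calculus is undecidable, and not recursively axiomatizable, over both increasing and constant domains.
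\end{abstract}

\section{Introduction}

Modal logics for a fixed set of agents owe much of their usefulness to recursion. Invariance, termination and common knowledge are all fixed points, and propositional modal logic stays decidable when fixed points are added \cite{SE89}.

In many systems the set of agents is not fixed. Term modal logic ($\TML$), due to Fitting, Thalmann and Voronkov \cite{FTV01}, describes such systems by indexing modalities with first order variables. The formula $\Box_x\phi$ says that $\phi$ holds after every step of agent $x$, or that $x$ knows $\phi$. Padmanabha and Ramanujam \cite{PR19} proved that the two variable fragment $\TML^2$, without equality or constants, is decidable in \textsf{2-EXPSPACE}. A formula of $\TML^2$ looks only a bounded number of steps ahead, so it cannot state any of the three properties above.

We ask how much recursion can be added. We study the extension $\MT$ of $\TML^2$ by binary fixed points whose recursive calls lie under a modality. Here are some of its formulas.

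\begin{itemize}
\item Two linked agents have common knowledge, between themselves, that they are linked.\\
$\forall x\forall y\,\big(\Link(x,y)\to\nu X.(\Link(x,y)\land\Box_xX(x,y)\land\Box_yX(x,y))\big)$
\item A task held by $x$ can be handed along links until it reaches an idle agent.\\
$\mu X.\big(\mathit{Idle}(x)\lor\exists y\,(\Link(x,y)\land\Diamond_xX(y,x))\big)$
\item Every sequence of such handovers is finite.\\
$\mu X.\forall y\,\big(\Link(x,y)\to\Box_xX(y,x)\big)$
\end{itemize}

Two neighbouring logics are undecidable: $\FO^2$ with fixed points \cite{GOR99}, and two variable first order modal logic even without them \cite{KKZ05}. The standard way to combine quantifiers with recursive modalities is the \emph{monodic} restriction, under which modalities apply only to formulas with at most one free variable. It gives decidable logics of linear time \cite{HWZ00}, of common knowledge \cite{WZ01} and of branching time \cite{HWZ02}. Franconi and Toman \cite{FT11} added temporal fixed points to monodic linear time logics. None of our examples is monodic, and in the last two the recursion passes from one agent to another through a quantifier.

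On the negative side, one variable logics are known to be undecidable when quantifiers apply to path formulas of $\mathsf{CTL}^*$ \cite{HWZ02}, or when temporal operators meet counting or non-rigid constants \cite{HK15,AHKMW25}. Our logic has none of these features.

\medskip

In this paper we show that decidability depends on what the \emph{least} fixed points recurse through. Say that a fixed point \emph{crosses} an operator if the operator lies on one of its recursion cycles (Definition~\ref{def:loop}). For $S\subseteq\{\exists,\forall,\nu\}$, let $\MT[S]$ be the set of formulas whose least fixed points cross, among these three operators, only those in $S$. Greatest fixed points are not restricted.

\begin{theorem}\label{thm:main}
Consider guarded formulas without equality or constants, over arbitrary frames.
\begin{enumerate}
\item Over increasing agent models, satisfiability for $\MT[S]$ is \TWOEXP-complete if $\{\forall,\nu\}\not\subseteq S$, and $\Sigma^0_1$-complete otherwise.
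\item Over constant agent models, satisfiability for $\MT[S]$ is \TWOEXP-complete if $\forall\notin S$, and $\Sigma^0_1$-hard otherwise.
\item Both undecidability results hold with one quantified variable and predicates of arity at most one.
\end{enumerate}
\end{theorem}

The proof also gives the exact border in the alternation hierarchy. Over increasing agent models, level $\Pi_2$ is decidable and $\Sigma_2$ is not. Over constant agent models, $\Pi_1$ is decidable and $\Sigma_1$ is not. The two kinds of model are shown in \cite{PR19} to be closely related in the absence of fixed points; with recursion they behave differently.

The upper bounds hold for somewhat larger fragments, which we call \emph{tame} and \emph{strictly tame}. Both contain $\TML^2$, the guarded modal $\mu$-calculus with unbounded alternation, and the equality-free monodic two variable logic with $\mathsf{CTL}$ operators. All three examples above are tame, and the first two are strictly tame.

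The decision procedure rests on a bounded agent property, as in \cite{PR19}. Induction on modal depth is no longer available. Instead we merge agents along transitions, in an order that does not postpone any least fixed point forever. The undecidability proofs show that a least fixed point crossing $\forall$ can force the agents, from some time on, into finitely many linearly ordered classes. These classes then serve as the columns of a tiling.

\section{$\MT$ syntax and semantics}

The individual variables are $x$ and $y$. The letters $z,z'$ range over them, and $\bar z$ is the variable other than $z$. Predicates have any arity, including $0$. There are no constants, no function symbols and no equality.

\begin{definition}[$\MT$ syntax]
Formulas are given by
\[
\phi::=P(\vec z)\mid\neg P(\vec z)\mid\phi\land\phi\mid\phi\lor\phi\mid\exists z\,\phi\mid\forall z\,\phi\mid\Diamond_z\phi\mid\Box_z\phi\mid X(z,z')\mid\mu X.\phi\mid\nu X.\phi .
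\]
Subformulas $\mu X.\psi$ and $\nu X.\psi$ are called \emph{binders}. Each fixed point variable is bound exactly once. Formulas are \emph{guarded}: every occurrence of $X$ lies under a modality inside its binder.
\end{definition}

We write $X$ for $X(x,y)$ and $\Delta_z$ for either modality, and we use $\to,\top,\bot$ as abbreviations. Formulas are closed under negation, by dualizing all operators.

\begin{definition}[$\MT$ structures and semantics]
An \emph{increasing agent model} is a tuple $M=(W,D,\delta,R,\rho)$. Each world $w\in W$ has a non-empty set of agents $\delta(w)\subseteq D$, on which $\rho$ interprets the predicates at $w$. The relation $R\subseteq W\times D\times W$ satisfies $a\in\delta(w)\subseteq\delta(u)$ whenever $(w,a,u)\in R$. In a \emph{constant agent model}, $\delta(w)=D$ for all $w$.

Formulas are evaluated at pairs $(w,\sigma)$ with $\sigma:\{x,y\}\to\delta(w)$. Quantifiers range over $\delta(w)$. The formula $\Box_z\phi$ holds if $\phi$ holds at $(u,\sigma)$ whenever $(w,\sigma(z),u)\in R$, and $\Diamond_z$ is dual.

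A variable $X$ denotes a set of triples, and $X(z,z')$ holds if $(w,\sigma(z),\sigma(z'))\in X$. The formula $\mu X.\phi$ (respectively $\nu X.\phi$) holds if $(w,\sigma(x),\sigma(y))$ is in the least (greatest) fixed point of the map
\[
X\mapsto\{(u,\sigma'(x),\sigma'(y))\mid \phi\text{ holds at }(u,\sigma')\}.
\]
A formula is \emph{satisfiable} if it holds at some $(w,\sigma)$ in some model.
\end{definition}

Subformulas are always taken as occurrences. The \emph{syntax graph} has an edge from each subformula to its immediate subformulas, and from each $X(z,z')$ to its binder.

\begin{definition}[Loops and tame formulas]\label{def:loop}
The \emph{loop} of a binder $\eta$ is the set of its subformulas from which $\eta$ is reachable in the syntax graph without leaving $\eta$. The binder \emph{crosses} an operator if that operator is the main one of a formula in its loop.

A formula is \emph{tame} if no $\mu$-binder crosses both $\forall$ and $\nu$. It is \emph{strictly tame} if, in addition, every universally quantified formula in the loop of a $\mu$-binder has the form $\forall z\,\Delta_z\psi$.
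\end{definition}

The form $\forall z\,\Delta_z$ is a bundle in the sense of \cite{PRW18}. If $x$ is not free in $\psi$, then $\forall x\,\Box_x\psi$ is the ordinary monodic box. For instance, ``$\psi$ is inevitable'' is expressed by $\mu X.(\psi\lor\forall x\,\Box_xX)$, and this binder is allowed in strictly tame formulas.

A formula is in $\Pi_1$ if it has no $\mu$-binder, and in $\Pi_2$ if no $\mu$-binder crosses $\nu$. The classes $\Sigma_1$ and $\Sigma_2$ are dual. So $\Pi_1$ formulas are strictly tame and $\Pi_2$ formulas are tame.

\medskip

We will work with structures in which a transition may merge agents. They are a term modal variant of Kripke sheaves \cite{GSS09}.

\begin{definition}[Folded models and their games]
A \emph{folded model} has a set of worlds, a relational structure with non-empty domain $D_w$ at each world $w$, and a set of \emph{edges} $(w,a,f,u)$. Here $a\in D_w$ is the \emph{actor} and $f:D_w\to D_u$ is a function. An increasing agent model is a folded model whose functions are inclusions.

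The evaluation game for $\phi$ has positions $(\psi,w,\sigma)$, with $\psi$ a subformula and $\sigma:\{x,y\}\to D_w$. Eve moves at $\lor,\exists,\Diamond$ and Adam at $\land,\forall,\Box$, as usual. A move from $(\Delta_z\psi,w,\sigma)$ chooses an edge $(w,\sigma(z),f,u)$ and leads to $(\psi,u,f\circ\sigma)$. A binder leads to its body. From $X(z,z')$ play returns to the binder, with the assignment $[x\mapsto\sigma(z),y\mapsto\sigma(z')]$.

Eve wins at true literals and loses at false ones. A player who cannot choose an edge loses. Give $\mu$-binders odd priorities and $\nu$-binders even ones, outer binders larger than inner ones, and give all other formulas priority $0$. Eve wins an infinite play if the largest priority seen infinitely often is even.
\end{definition}

Put $n=|\phi|$. We may take all priorities to be at most $2n+1$. In an increasing agent model, Eve wins exactly from the true positions. This is the usual game semantics of the $\mu$-calculus \cite{EJ91}, applied to the pairs $(w,\sigma)$. From the syntax graph and guardedness we get the following.

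\begin{itemize}
\item[$(\star)$] Every infinite play has infinitely many modal moves. It eventually stays in the loop of the outermost binder that it visits infinitely often. Eve loses it if and only if that binder is a $\mu$-binder.
\end{itemize}

A \emph{dominion} is a set $\Lambda$ of positions from all of which Eve can win without leaving $\Lambda$. By positional determinacy \cite{EJ91,Wal02}, a single positional strategy does this. The true positions of a model form a dominion.

A \emph{token} is a pair $(\psi,s)$ with $s:\{x,y\}\to\{1,2\}$. On a pair of elements $(a_1,a_2)$ at $w$, it \emph{denotes} the position $(\psi,w,z\mapsto a_{s(z)})$. The set $Q$ of tokens has at most $4n$ members.

\medskip

We need three standard tools. A \emph{signature} is a tuple of ordinals indexed by the odd priorities. Signatures are ordered lexicographically, largest priority first. Write $\alpha\lhd_p\beta$ if, after deleting the coordinates below $p$, we have $\alpha\le\beta$, and the inequality is strict when $p$ is odd. Thus $\lhd_0$ is $\le$, and:
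\begin{itemize}
\item[(S1)] $\alpha\lhd_p\beta\lhd_{p'}\gamma$ implies $\alpha\lhd_{\max(p,p')}\gamma$;
\item[(S2)] if $\alpha_{i+1}\lhd_{p_i}\alpha_i$ for all $i$, then $\limsup p_i$ is even.
\end{itemize}

\begin{fact}[\cite{SE89,EJ91,Wal02}]\label{fact:sig}
Suppose that a directed graph has finitely many priorities on its vertices, and that every infinite path has even $\limsup$. Then each vertex $v$ can be given a signature $\sg(v)$ so that $\sg(v')\lhd_p\sg(v)$ for every edge $(v,v')$, where $p$ is the priority of $v$.
\end{fact}

A \emph{letter} is a subset of $Q\times\{0,\dots,2n+1\}\times Q$. A \emph{thread} of a word $\lambda_0\lambda_1\cdots$ is an infinite sequence of triples $(q_i,p_i,q_{i+1})\in\lambda_i$, for $i\ge i_0$.

\begin{fact}[by determinization \cite{Saf88,Pit07}]\label{fact:dpa}
There is a deterministic parity automaton $\mathcal A$ with $2^{n^{O(1)}}$ states that accepts exactly the words all of whose threads have even $\limsup p_i$.
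\end{fact}

We write $m\cdot\lambda$ for the transition function of $\mathcal A$ and keep only reachable states. Membership in the language does not depend on any finite prefix, so $\mathcal A$ accepts the same words from every state.

\begin{fact}\label{fact:wqo}
Let $\kappa$ be an ordinal, let $k$ be finite, and order $\kappa^k$ coordinatewise. Every upward closed subset has finitely many minimal elements. Every downward closed subset is a finite union of boxes $\prod_i[0,\alpha_i)$. The downward closed subsets are well-quasi-ordered by inclusion.
\end{fact}

The first claim is Dickson's lemma. The second follows by taking complements, since boxes are closed under intersection. The third then follows from Higman's lemma \cite{Hig52}.

\section{Decidable fragments}

We first show that suitable folded models can be unfolded into genuine ones. We then prove that satisfiable tame formulas have such folded models with exponentially many elements at each world.

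\subsection{Certificates}

\begin{definition}[Certificate]
A \emph{certificate} for $\phi$ is a folded model with a dominion $\Lambda$ and a position $(\phi,w_0,\sigma_0)\in\Lambda$.
\begin{itemize}
\item It has \emph{size} $N$ if every domain has $N$ elements.
\item It has \emph{entry size} $N$ if every world $u$ has a set $E_u$ of at most $N$ \emph{entry elements} containing the range of every edge into $u$, and $E_{w_0}$ contains the range of $\sigma_0$.
\item It is \emph{reversible} if for every edge $e=(w,a,f,u)$ there is a map $g_e:D_u\to D_w$ such that, for all $b\in D_u$ and all subformulas $\Box_z\psi$,
\[
(\Box_z\psi,w,[z\mapsto a,\bar z\mapsto g_e(b)])\in\Lambda\quad\text{implies}\quad(\psi,u,[z\mapsto f(a),\bar z\mapsto b])\in\Lambda .
\]
\end{itemize}
\end{definition}

The maps $g_e$ supply a past for elements that first appear at $u$. The duplication of successors in the next proof is borrowed from quasimodel constructions such as \cite{WZ01}.

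\begin{lemma}\label{lem:unfold}
A formula with a certificate is satisfiable in an increasing agent model. A strictly tame formula with a reversible certificate is satisfiable in a constant agent model.
\end{lemma}

\begin{proof}
We build a tree of nodes and a set of agents by simultaneous induction. Each node lies over a world of the certificate, and the root lies over $w_0$.

For a node $v$ over $w$ and $a\in D_w$ there is an agent $(v,a)$, \emph{born at} $v$. In the increasing case $\delta(v)$ consists of the agents born at prefixes of $v$. In the constant case it consists of all agents.

For $\alpha=(v_1,a)\in\delta(v)$, define $\pi_v(\alpha)$ by carrying $a$ along the path of the tree from $v_1$ to $v$. On a step away from the root, apply the function of the edge $e$ used to create that step. On a step towards the root, apply $g_e$.

Given a node $v$ over $w$, an agent $\alpha\in\delta(v)$ already constructed, and an edge $e=(w,\pi_v(\alpha),f,u)$, create two children $v(\alpha,e,0)$ and $v(\alpha,e,1)$ over $u$. They are $\alpha$-successors of $v$. Predicates at $v$ are pulled back along $\pi_v$.

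Let $v'=v(\alpha,e,j)$ and $\beta\in\delta(v)$. If $v'$ is not a prefix of the birth node of $\beta$, then $\pi_{v'}(\beta)=f(\pi_v(\beta))$. Otherwise $\pi_v(\beta)=g_e(\pi_{v'}(\beta))$. The actor $\alpha$ always falls under the first case, because it was constructed before $v'$. Call a modal move \emph{irregular} if the value of the variable other than the index falls under the second case. This cannot happen in the increasing construction.

Eve starts at the root, with agents born there that project to $\sigma_0$. She copies her positional strategy from the certificate through the projections $\pi_v$. At $\exists$ she picks an agent born at the current node. At $\Diamond$ she picks whichever of the two children makes the move regular; at least one does.

The projected position stays in $\Lambda$. For irregular $\Box$-moves this is reversibility. Every other move projects to a move consistent with her strategy. So she wins all finite plays, and all plays with finitely many irregular moves.

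Suppose that $\phi$ is strictly tame and that she loses an infinite play. By $(\star)$, a tail of it contains $\forall z$ only in the form $\forall z\,\Delta_z$. Call an agent \emph{unborn} at $v$ if $v$ is a proper prefix of its birth node. An irregular move needs an unborn non-acting agent.

The two agents held at the start of the tail are unborn only for a finite time. An agent picked at $\exists$ is never unborn afterwards. An agent picked at $\forall z$ acts in the next move and is never unborn after that. So the play has finitely many irregular moves, and Eve wins it after all.
\end{proof}

\subsection{Bounded agent property}

We bound first the number of elements that survive a transition, and then the number of elements at a world.

The first step uses two devices. Plays that avoid $\nu$ are controlled by flags, as in the breakpoint construction \cite{MH84}. Plays that avoid $\forall$ are controlled by storing a state of $\mathcal A$ on each pair of elements. The term modalities matter here: a pair is carried across a transition only when one of its members is the actor. So all the pairs carried across one transition share a member, and it is enough to merge their other members.

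\begin{lemma}\label{lem:entry}
If a tame formula $\phi$ is satisfied in an increasing agent model $M$, then it has a certificate of entry size $2^{n^{O(1)}}$. The certificate is reversible if $M$ is a constant agent model.
\end{lemma}

\begin{proof}
Fix a positional strategy with which Eve wins from all true positions of $M$. Call a move from a true position \emph{good} if it is consistent with this strategy.

\medskip\noindent\textbf{Two measures on $M$.}
By $(\star)$, there is no infinite sequence of good moves that avoids $\nu$-binders. So there is an ordinal valued function $\rk$ on true positions that strictly decreases along every good move from a position that is not a $\nu$-binder.

For the second measure, call a move \emph{local} if it is made at $\land$, $\lor$, a binder or a fixed point variable. We read a local move as changing the token on a fixed pair. A \emph{step} from a pair $(w,a_1,a_2)$ is of one of two kinds.
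\begin{itemize}
\item A \emph{modal step} is given by $i\in\{1,2\}$ and a world $u$ with $(w,a_i,u)\in R$. Its target is $(u,a_i,a_{3-i})$. It takes each token $(\Delta_z\psi,s)$ with $s(z)=i$ to $(\psi,s')$, where $s'$ is $s$ with the two slots exchanged if $i=2$.
\item A \emph{witness step} is given by a true token $(\exists z\,\psi,s)$. Its target is $(w,a_{s(\bar z)},b)$, where $b$ is Eve's witness. It takes this token to $(\psi,[\bar z\mapsto1,z\mapsto2])$.
\end{itemize}
The \emph{letter} of a step is the set of triples $(q,p,q')$ with the following property. The token $q$ is true on the pair, and some sequence of good moves leads from $q$ to $q'$ that consists of local moves followed by a move along this step. The number $p$ is the largest priority of a position from which one of these moves is made.

Form a graph with vertices $(w,a_1,a_2,m)$, where $m$ is a state of $\mathcal A$, and give each vertex the priority of $m$. Each step with letter $\lambda$ gives an edge to its target paired with $m\cdot\lambda$. Along an infinite path, every thread describes a play of good moves, so $\mathcal A$ accepts the word of letters. Fact~\ref{fact:sig} therefore gives a signature $\sg$ on this graph.

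\medskip\noindent\textbf{Worlds of the certificate.}
Let $K_0$ be $4^{|Q|}$ times the number of states of $\mathcal A$. A world $v$ of the certificate consists of:
\begin{itemize}
\item a world $w$ of $M$;
\item entry elements $c_0,\dots,c_k$, where $1\le k\le K_0$, with agents $\pi c_j\in\delta(w)$, not necessarily distinct;
\item for each $j\ge1$, a state $m_j$ of $\mathcal A$ and a set $F_j$ of tokens true on $(w,\pi c_0,\pi c_j)$.
\end{itemize}
The tokens in $F_j$ are said to be \emph{flagged} on $(c_0,c_j)$.

The domain $D_v$ is generated from the entry elements by the following rule. For each element $c$, each $b\in\delta(w)$ and each state $m$, add a new element $\langle c,b,m\rangle$, with $\pi\langle c,b,m\rangle=b$. So $\pi$ maps $D_v$ onto $\delta(w)$. Predicates are pulled back along $\pi$.

Each two-element subset of $D_v$ receives one orientation and one state of $\mathcal A$, its \emph{memory}. The oriented pair $(c_0,c_j)$ has memory $m_j$. The oriented pair $(c,\langle c,b,m\rangle)$ has memory $m$. All other choices are arbitrary.

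A position at $v$ is \emph{pending} if a flagged token denotes it, or if it is reached from a pending position that is not a $\nu$-binder by a non-modal move whose projection is good.

\medskip\noindent\textbf{Edges.}
For each $c\in D_v$ and each $u$ with $(w,\pi c,u)\in R$ we create one edge with actor $c$. To each $d\ne c$ we attach three data.
\begin{itemize}
\item Project the oriented pair on $\{c,d\}$, and take the modal step to $u$ given by the slot of $c$. Its target is $(u,\pi c,\pi d)$. Put $m(d)=m\cdot\lambda$, where $\lambda$ is its letter and $m$ is the memory of the pair.
\item $\Tr(d)$ is the set of tokens true on $(u,\pi c,\pi d)$.
\item If $v$ has no flagged token, then $\Fl(d)=\Tr(d)$. Otherwise $\Fl(d)$ consists of the tokens $(\psi,s)$ for which some $(\Delta_z\psi,s)$ with $s(z)=1$ denotes a pending position on $(c,d)$ from whose projection the move to $u$ is good. In both cases $\Fl(d)\subseteq\Tr(d)$.
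\end{itemize}
Group the elements $d\neq c$ by $(m(d),\Tr(d),\Fl(d))$. There are at most $K_0$ groups. In the $j$th group choose an element $d_j$ that minimizes $\sg(u,\pi c,\pi d,m(d))$.

The edge leads to the world over $u$ with entry elements $c'_0,c'_1,\ldots$, where $\pi c'_0=\pi c$ and $\pi c'_j=\pi d_j$, with states $m(d_j)$ and flagged sets $\Fl(d_j)$. Its function sends $c$ to $c'_0$ and the whole $j$th group to $c'_j$.

Let $\Lambda$ be the set of positions with true projection. For the initial position, take a world with two entry elements that project to an assignment satisfying $\phi$. The entry size is $K_0+1$.

\medskip\noindent\textbf{$\Lambda$ is a dominion.}
Eve keeps track of an oriented pair and of a token on it that denotes the current position. At the start, and after each $\forall$-move, she takes any oriented pair containing the values of the two variables. She copies the strategy in $M$ at $\lor$ and at $\Diamond$.

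At $\exists z$, let $c$ be the value of $\bar z$ and $m$ the current memory. Let $b$ and $\lambda$ be the witness and the letter of the corresponding witness step in $M$. She picks $\langle c,b,m\cdot\lambda\rangle$ and continues with the pair $(c,\langle c,b,m\cdot\lambda\rangle)$.

After a modal move by $c$ from the pair on $\{c,d\}$, she continues with $(c'_0,c'_j)$, where $d$ is in the $j$th group. The new token belongs to $\Tr(d)=\Tr(d_j)$. So play stays in $\Lambda$, and she wins all finite plays.

Suppose she loses an infinite play. By $(\star)$ and tameness, it has a tail without $\forall$ or a tail without $\nu$.

\emph{A tail without $\forall$.} Cut the tail after each modal move and each $\exists$-move. We get projected pairs $P_i$, memories $m_i$, and letters $\lambda_i$ of steps from $P_i$, with $m_{i+1}=m_i\cdot\lambda_i$. Let $P'_i$ be the target of the $i$th step. It equals $P_{i+1}$ for a witness step. For a modal step, $P_{i+1}$ is obtained by replacing $\pi d$ with $\pi d_j$. By the choice of $d_j$, in both cases
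\[
\sg(P_{i+1},m_{i+1})\le\sg(P'_i,m_{i+1})\lhd_{p_i}\sg(P_i,m_i),
\]
where $p_i$ is the priority of $m_i$. By (S1) and (S2), the run $m_0m_1\cdots$ is accepting. The tail is a thread of $\lambda_0\lambda_1\cdots$, so Eve wins it.

\emph{A tail without $\nu$.} For a world $v$ with flagged tokens, let $r(v)$ be the largest value of $\rk$ on the finitely many positions of $M$ to which they project. Pending positions project to rank at most $r(v)$. So if an edge leads from $v$ to $v'$ and both have flagged tokens, then $r(v')<r(v)$.

Hence the tail passes through infinitely many worlds without flagged tokens. On leaving the first of them, it enters a flagged position. It meets no $\nu$-binder, so it stays pending within each later world. Since $\Fl(d)=\Fl(d_j)$, it is flagged again on entering the next. Thus all later worlds have flagged tokens, a contradiction.

\medskip\noindent\textbf{Reversibility.}
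Let $M$ be a constant agent model and let $e$ be an edge from $v$ to $v'$. For $d'\in D_{v'}$ choose $g_e(d')\in D_v$ with the same projection as $d'$. The required implication is then the truth condition for $\Box_z$ in $M$.
\end{proof}

The second step applies to all formulas. It uses the three-layer construction for $\FO^2$ from \cite{GKV97}, which also appears in \cite{PR19}. We add to the types enough information about signatures.

\begin{lemma}\label{lem:shrink}
If $\phi$ has a certificate of entry size $N$, then it has one of size $N+3K$, where $K=(nN+1)^{c_0n^2}$ for an absolute constant $c_0$. Reversibility is preserved.
\end{lemma}

\begin{proof}
Fix Eve's positional strategy on $\Lambda$, and apply Fact~\ref{fact:sig} to the graph of moves consistent with it. Call a position at $w$ an \emph{entry position} if its assignment takes values in $E_w$. Let $\Theta_w$ be the set of signatures of the entry positions at $w$ that belong to $\Lambda$. Then $|\Theta_w|\le nN^2$.

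The \emph{colour} of a position $t$ at $w$ records whether $t\in\Lambda$. If so, it also records the pairs $(p,\theta)$ with $\theta\in\Theta_w$ and $\sg(t)\lhd_p\theta$. For each $p$ these $\theta$ form a final segment of $\Theta_w$. So there are at most $(nN^2+1)^{2n+2}+1$ colours at $w$.

The \emph{type} $\tp(a,b)$ of a pair at $w$ records the colours of the positions that tokens denote on it. It also records the truth values of the atoms of $\phi$ under the four assignments into $(a,b)$. For suitable $c_0$ there are at most $K$ types at $w$. The type $\tau=\tp(a,b)$ determines $\tp(a,a)$, $\tp(b,b)$ and the converse $\tau^-=\tp(b,a)$. Put $\row(a)=\{\tp(a,b)\mid b\in D_w\}$.

\medskip\noindent\textbf{The new domains.}
The new domain $S_w$ consists of $E_w$, of an element $(\tau,i)$ for each type $\tau$ realized at $w$ and each $i\in\mathbb Z_3$, and of padding elements that bring its size to $N+3K$. The element $(\tau,i)$ is in layer $i$, and all others are in layer $0$.

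Define $h:S_w\to D_w$ as follows. It is the identity on $E_w$ and arbitrary on the padding. It sends $(\tau,i)$ to the second member of a pair of type $\tau$.

For $c$ in layer $i$, $\tau\in\row(hc)$ and $d=(\tau,i+1)$, set $\tp(c,d)=\tau$ and $\tp(d,c)=\tau^-$. With three layers, no pair is set twice. For all other pairs set $\tp(c,d)=\tp(hc,hd)$. In the first case $\tau^-\in\row(hd)$, by the choice of $hd$. Hence
\begin{equation}\label{eq:row}
\{\tp(c,d)\mid d\in S_w\}=\row(hc)\qquad\text{for every }c\in S_w .
\end{equation}
In particular, all types involving $c$ agree on their part that concerns $c$ alone. The types therefore consistently determine the atoms of $\phi$ on $S_w$, and a colour for every new position. Entry positions keep their old colours.

For each $c$ choose $h_c:S_w\to D_w$ with $h_c(c)=hc$ and $\tp(hc,h_c(d))=\tp(c,d)$ for all $d$. For each old edge $(w,hc,f,u)$, create the edge $(w,c,f\circ h_c,u)$. Its function maps into $E_u\subseteq S_u$. Let $\Lambda'$ be the set of new positions whose colour records membership in $\Lambda$. It contains the initial position.

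\medskip\noindent\textbf{$\Lambda'$ is a dominion.}
At a new position $(\psi,w,\sigma)$, let $c$ be $\sigma(z)$ if $\psi$ begins with $\Delta_z$, let it be $\sigma(\bar z)$ if $\psi$ begins with a quantifier on $z$, and let it be $\sigma(x)$ otherwise. The \emph{shadow} of the position is the old position $(\psi,w,h_c\circ\sigma)$. It has the same colour, and the same truth value if $\psi$ is a literal.

Eve copies her move from the shadow. If that move picks a witness $b$, she uses \eqref{eq:row} to pick $d$ with $\tp(c,d)=\tp(hc,b)$. Adam's choice of an element $d$ is matched by the choice of $h_c(d)$ from the shadow.

So each non-modal move is matched by a move from the shadow, consistent with the old strategy, to a position of the same colour. Each modal move is matched by such a move to the very same entry position. In particular play stays in $\Lambda'$, and Eve wins all finite plays.

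Consider a part $t_0,\dots,t_k,t'$ of a play, where $t_0$ is an entry position and the only modal move is the last one. Put $\theta=\sg(t_0)$. Let $p_0=0$, and let $p_{i+1}$ be the largest priority among $t_0,\dots,t_i$. By induction on $i$, using the shadows and (S1), the colour of $t_i$ records $(p_i,\theta)$. One more application of (S1) gives $\sg(t')\lhd_{p_{k+1}}\sg(t_0)$. A tail of every infinite play splits into such parts, so Eve wins by (S2).

\medskip\noindent\textbf{Reversibility.}
Take a new edge with actor $c$, made from $e=(w,hc,f,u)$, and take $d'\in S_u$. Put $a'=f(hc)\in E_u$ and $b'=h_{a'}(d')$, so that $\tp(a',d')=\tp(a',b')$. By \eqref{eq:row} there is $d\in S_w$ with $\tp(c,d)=\tp(hc,g_e(b'))$. Send $d'$ back to $d$. The required implication depends only on these two types, so it is inherited from $e$.
\end{proof}

Lemmas~\ref{lem:unfold}, \ref{lem:entry} and \ref{lem:shrink} give the bounded agent property.

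\begin{theorem}\label{thm:bounded}
There is a bound $N=2^{n^{O(1)}}$, computable from $n$, with the following properties. A tame formula of length $n$ is satisfiable in an increasing agent model iff it has a certificate of size $N$. A strictly tame formula of length $n$ is satisfiable in a constant agent model iff it has a reversible certificate of size $N$.
\end{theorem}

Once the domains have a fixed size, the problem is propositional.

\begin{lemma}\label{lem:automaton}
Given any $\phi$ and $N$, the existence of a certificate of size $N$, or of a reversible one, is decidable in time $2^{(nN)^{O(1)}}$.
\end{lemma}

\begin{proof}
Take all domains to be $\{1,\dots,N\}$. Encode a certificate as an ordinary Kripke structure. It has a root for $w_0$ and a node for each edge $(w,a,f,u)$. The successors of a node are the edges that leave the world it enters.

Polynomially many propositions at a node record $a$, the graph of $f$, the ground instances of atoms of $\phi$ true at $u$, and the parts of $\Lambda$ at $w$ and at $u$. Conversely, any Kripke structure with well-formed labels defines a folded model, whose worlds are its nodes, together with a set of positions.

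An alternating parity automaton can check that this is a certificate. It has a state $(\psi,\sigma)$, with the priority of $\psi$, for each subformula and assignment. This state verifies that its position is labelled as belonging to $\Lambda$ and makes one move of the evaluation game. A modal move goes to a successor, tests the actor and reads off $f\circ\sigma$.

One further state, of priority $0$, visits all reachable nodes. It checks that the labels are well formed and that $\Lambda$ is copied correctly to successors. It starts the state $(\psi,\sigma)$ for each labelled position. If required, it also checks reversibility, which is a Boolean condition of polynomial size on the label of a node. At the root the automaton requires a labelled position for $\phi$.

The automaton has size $(nN)^{O(1)}$. Non-emptiness of alternating parity automata on Kripke structures is decidable in exponential time \cite{Wil01}.
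\end{proof}

\begin{corollary}\label{cor:2exp}
Satisfiability is \TWOEXP-complete for tame formulas over increasing agent models, and for strictly tame formulas over constant agent models. In both cases hardness holds for $\Pi_1$ formulas.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:bounded} and Lemma~\ref{lem:automaton}.

For hardness, take an alternating Turing machine all of whose computations halt, working in space $2^k$ with $k$ polynomial in the input length. Acceptance for such machines is \TWOEXP-hard \cite{CKS81}. An agent represents a tape cell and carries a $k$-bit address and a symbol, in unary predicates. Propositions give the state, the $k$ bits of the head position, and the last instruction executed.

We use the formula $\iota\land\nu Z.(\xi\land\Box_xZ)$. The conjunct $\iota$ sets the initial state and head position, and gives each agent the initial symbol at its address. It also says that for every $x$ there is a $y$ whose address is one larger modulo $2^k$. The formula $\xi$ says the following.
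\begin{itemize}
\item Addresses, and symbols away from the head, are preserved in all $x$-successors.
\item In an $x$-successor labelled by an instruction, the state, the head position and the symbols of the agents that were under the head are as the instruction prescribes.
\item The state is not rejecting. If it is existential (universal) and an agent under the head carries the symbol $\gamma$, then some (every) instruction applicable to this state and $\gamma$ labels an $x$-successor.
\end{itemize}
These conditions are written bit by bit in polynomial size, without fixed points and without quantifying $x$.

An accepting computation tree gives a constant agent model. Conversely, in any increasing agent model the agents of the initial world cover all addresses. They carry the correct tape along the successors that $\xi$ demands, so these successors form an accepting computation tree.
\end{proof}

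\subsection{Example}

Write $\Box,\Diamond$ for $\Box_x,\Diamond_x$, and let
\[
\theta=\nu Z.\big(\Box Z\land\Diamond\top\land\exists y\,A(y)\land\forall y\,(A(y)\lor\Box\neg A(y))\big).
\]
Reading $A$ as ``alive'', this says that someone is always alive and that death is permanent. Consider
\[
\theta_1=\theta\land\forall y\,\mu X.(\neg A(y)\lor\Box X),\qquad
\theta_2=\theta\land\forall y\,\mu X.(\neg A(y)\lor\forall y\,\Box X).
\]

Both formulas have a certificate with one world, domain $\{0,1\}$ and $A=\{1\}$. Each element is the actor of a loop whose function is constantly $0$. Let $\Lambda$ contain all positions from which Eve wins, except those for $\Box\neg A(y)$ with $y\mapsto1$. The certificate is reversible, with $g_e$ the identity.

The formula $\theta_1$ is strictly tame. In the constant agent unfolding, the agent $(v,1)$ is alive exactly on the path from the root to $v$, so every agent eventually dies.

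The formula $\theta_2$ is tame, but not strictly tame. It has an increasing agent model, in which each agent is alive only at its birth. It has no constant agent model, because at the inner $\forall y$ Adam can always pick an agent that is alive at the next world. So the second half of Lemma~\ref{lem:unfold} fails for tame formulas in general.

\section{Undecidable fragments}

In this section $x$ is never quantified, and $\Box,\Diamond$ stand for $\Box_x,\Diamond_x$.

\subsection{Tiling formulas}

A \emph{strip system} consists of a finite set $T$ of tiles, relations $\Hor,\Ver\subseteq T^2$, sets $\First,\Last\subseteq T$, and a parity in $\{0,1\}$ for each tile. Tiles related by $\Hor$ have different parities, and tiles related by $\Ver$ have equal parities.

A \emph{row} is a non-empty word $t_1\cdots t_m$ with $t_1\in\First$, $t_m\in\Last$ and $(t_i,t_{i+1})\in\Hor$ for $i<m$. A \emph{solution} is an infinite sequence of rows of one length in which each row is related to the next by $\Ver$ in every column.

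Solvability is $\Sigma^0_1$-hard. Indeed, it is $\Sigma^0_1$-complete to decide whether a domino system $(T_0,\Hor_0,\Ver_0)$ tiles some finite torus \cite{GK72,BGG97}. By the pigeonhole principle, this is the same as tiling some cylinder $\mathbb Z_m\times\Nat$. Take as tiles the triples $(t,s,i)\in T_0\times T_0\times\{0,1\}$, where $i$ is the parity and $s$ remembers the first domino of the row. The relations act as $\Hor_0$ and $\Ver_0$ on the first component, and $\Hor$ preserves $s$. The set $\First$ is defined by $t=s$, and $\Last$ by $(t,s)\in\Hor_0$. The solutions of this strip system give exactly the cylinder tilings.

We encode a solution by sweeping repeatedly across its columns. The proposition $r$ marks a \emph{reset} between two sweeps, and $p_t$ says that the current tile is $t$. The unary predicates are $A$ (alive), $L$ (already passed in this sweep) and $C_t$ (carries tile $t$). Let $H(y)$ abbreviate $\neg L(y)\land\Box L(y)$, so that it selects the current column.

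Let $\Gamma$ be the conjunction of the following formulas, for all $t\in T$. In the fifth, $r_t$ is $r$ if $t\in\Last$ and $\bot$ otherwise.
\begin{enumerate}
\item Exactly one of $r$ and the propositions $p_{t'}$ holds, and every $y$ carries exactly one tile.
\item $\Diamond\top\land\exists y\,\Box A(y)\land\forall y\,(\neg A(y)\to\Box\neg A(y))\land\forall y\,(\Box L(y)\lor\Box\neg L(y))$
\item $r\to\big(\forall y\,(L(y)\land\Box\neg L(y))\land\Box\bigvee_{t'\in\First}p_{t'}\big)$
\item $\neg r\to\big(\forall y\,(L(y)\to\Box L(y))\land\exists y\,(H(y)\land\Box\Box A(y))\big)$
\item $p_t\to\Box\big(r_t\lor\bigvee_{(t,t')\in\Hor}p_{t'}\big)$
\item $\forall y\,\big((C_t(y)\land\neg H(y))\to\Box C_t(y)\big)$
\item $\forall y\,\big((C_t(y)\land H(y))\to(p_t\land\Box\bigvee_{(t,t')\in\Ver}C_{t'}(y))\big)$
\end{enumerate}

Nothing in $\Gamma$ makes a sweep finite, or makes two sweeps visit the agents in the same order. The least fixed points will enforce both. For $\ell\in\{L,\neg L\}$ put
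\begin{align*}
\chi_\ell&=\ell(y)\to\forall y\,(\neg\ell(y)\to\Box X),\\
\psi^{\rm inc}_\ell&=\mu X.\nu Y.(\Box Y\land\chi_\ell),\\
\psi^{\rm con}_\ell&=\mu X.\big(\neg A(y)\lor(\Gamma\land\Box X\land\chi_\ell)\big).
\end{align*}
After renaming bound variables apart, define
\begin{align*}
\phi^{\rm inc}&=\nu Z.\big(\Box Z\land\Gamma\land\forall y\,(A(y)\land\psi^{\rm inc}_L\land\psi^{\rm inc}_{\neg L})\big),\\
\phi^{\rm con}&=\exists y\,A(y)\land\forall y\,(\psi^{\rm con}_L\land\psi^{\rm con}_{\neg L}).
\end{align*}
The first formula is in $\Sigma_2$ and in $\MT[\{\forall,\nu\}]$. The second is in $\Sigma_1$ and in $\MT[\{\forall\}]$.

\begin{lemma}\label{lem:intended}
If the strip system has a solution, then $\phi^{\rm inc}$ and $\phi^{\rm con}$ have constant agent models.
\end{lemma}

\begin{proof}
Let the solution have width $m$, with tile $t_{c,j}$ in column $c$ of row $j$. The worlds are the natural numbers, and every agent leads from $n$ to $n+1$. Write $n=j(m+1)+i$ with $0\le i\le m$. This world is a reset if $i=0$, and has current tile $t_{i,j}$ otherwise.

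Each agent belongs to a column $c$. It satisfies $L$ if $i=0$ or $c<i$. It carries $t_{c,j}$ if $i\le c$, and $t_{c,j+1}$ otherwise.

For $\phi^{\rm inc}$, take one agent per column, always alive. For $\phi^{\rm con}$, take agents $(c,h)$ for all $h\in\Nat$, with $(c,h)$ alive at $n$ iff $n\le h$. In both models $\Gamma$ holds everywhere.

The recursive call in $\chi_L$ always passes to a larger column, and the one in $\chi_{\neg L}$ to a smaller column. So the formulas $\psi^{\rm inc}_\ell$ hold everywhere, by induction on the column. The formulas $\psi^{\rm con}_\ell$ hold everywhere by the same induction, with an inner induction on the agent's remaining lifetime.
\end{proof}

\subsection{Recovering the columns}

Suppose that $\phi^{\rm inc}$ holds at $w_0$ in an increasing agent model, or that $\phi^{\rm con}$ holds at $w_0$ in a constant agent model. There is then an infinite path $w_0w_1\cdots$ of $x$-transitions on which $\Gamma$ holds everywhere and all agents satisfy the two least fixed points.

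For $\phi^{\rm inc}$ this is immediate. For $\phi^{\rm con}$ use induction along the path. Some agent is alive at $w_n$, so $\Gamma$ holds there, and this provides a successor at which some agent is alive. An agent alive at the successor was alive at $w_n$, so it inherits the fixed points through $\Box X$. Dead agents satisfy them trivially.

An agent is \emph{alive at $n$} if it belongs to $\delta(w_n)$ and satisfies $A$ there. Let $L_n$ be the extension of $L$ at $w_n$. Two agents \emph{agree at $n$} if both or neither are in $L_n$.

Let $v_\ell(n,a)$ be the least ordinal $\alpha$ such that $a$ satisfies, at $w_n$, the $(\alpha+1)$st approximant of the least fixed point for $\ell$. Put $v(n,a)=(v_L(n,a),v_{\neg L}(n,a))$, and order such pairs coordinatewise. Unfolding the approximants gives the following, for $a,b$ alive at $n$.
\begin{itemize}
\item[(R1)] $v(n+1,a)\le v(n,a)$.
\item[(R2)] If $a$ satisfies $\ell$ at $w_n$ and $b$ does not, then $v_\ell(n+1,b)<v_\ell(n,a)$.
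\end{itemize}
Applying (R2) to both values of $\ell$ gives:
\begin{itemize}
\item[(R3)] If $v(n,a)\le v(n+1,b)$, then $a$ and $b$ agree at $n$.
\end{itemize}

\begin{lemma}\label{lem:order}
There are $n_0$ and $k$ such that for every $n_1>n_0$ there are agents $a_1,\dots,a_k$, alive throughout $[n_0,n_1]$, with the following properties.
\begin{enumerate}
\item[(a)] For $n_0\le n<n_1$, the set $\{i\mid a_i\in L_n\}$ is an initial segment of $\{1,\dots,k\}$.
\item[(b)] If $n_0\le n\le n_1-2$ and $b$ is alive throughout $[n,n+2]$, then some $a_i$ agrees with $b$ at both $n$ and $n+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_n=\{v(n,a)\mid a\text{ alive at }n\}$. These sets are non-empty and lie in $\kappa^2$ for one ordinal $\kappa$.

\emph{The case of $\phi^{\rm inc}$.} Agents stay alive, so by (R1) the upward closures of the $V_n$ form an ascending chain. By Fact~\ref{fact:wqo} it is constant from some $n_0$ on. List the minimal elements of the limit as $u_1,\dots,u_k$, with strictly decreasing first coordinates. Choose $a_i$ with $v(n_0,a_i)=u_i$. By (R1) and minimality, $v(n,a_i)=u_i$ for all $n\ge n_0$.

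If $i<j$, $a_j\in L_n$ and $a_i\notin L_n$, then (R2) makes the first coordinate of $u_i$ smaller than that of $u_j$. This is false, which proves (a). For (b), choose $i$ with $u_i\le v(n+2,b)$. Then also $u_i\le v(n+1,b)$, and (R3) applies at $n$ and at $n+1$.

\emph{The case of $\phi^{\rm con}$.} An agent alive at $n+1$ was alive at $n$, so by (R1) the downward closures of the $V_n$ form a descending chain. By Fact~\ref{fact:wqo} it has a constant value $J$ from some $n_0$ on. Moreover $J$ is a finite union of non-empty boxes $B_i=[0,\alpha_i)\times[0,\beta_i)$. Dropping redundant boxes, we have
\[
\alpha_1>\dots>\alpha_k\qquad\text{and}\qquad\beta_1<\dots<\beta_k .
\]
Put $\alpha_{k+1}=\beta_0=0$ and $u_i=(\alpha_{i+1},\beta_{i-1})$. Then $u_i\in B_i$, and every point of $J$ above $u_i$ lies in $B_i$.

Choose $a_i$ alive at $n_1$ with $v(n_1,a_i)\ge u_i$. Throughout $[n_0,n_1]$ the agent $a_i$ is alive and $v(n,a_i)\ge u_i$, so $v(n,a_i)\in B_i$.

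If $i<j$, $a_j\in L_n$ and $a_i\notin L_n$, then (R2) gives
\[
\alpha_{i+1}\le v_L(n+1,a_i)<v_L(n,a_j)<\alpha_j\le\alpha_{i+1},
\]
which is absurd. This proves (a).

For (b), choose $i$ with $v(n,b)\in B_i$. The coordinatewise maximum of $v(n,b)$ and $v(n,a_i)$ is in $B_i\subseteq J$. So it is at most $v(n+2,c)$ for some agent $c$ alive at $n+2$. By (R1) and (R3), both $b$ and $a_i$ agree with $c$ at $n$ and at $n+1$.
\end{proof}

\begin{theorem}\label{thm:undec}
The following are equivalent: the strip system has a solution; $\phi^{\rm inc}$ has an increasing agent model; $\phi^{\rm con}$ has a constant agent model.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:intended}, it remains to extract a solution from the path above. Take $n_0$ and $k$ from Lemma~\ref{lem:order}, and agents $a_1,\dots,a_k$ for a large $n_1$. Let $\lambda(n)$ be the number of indices $i$ with $a_i\in L_n$. We consider times $n\in[n_0,n_1-2]$.

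At a reset, clause 3 gives $\lambda(n)=k$ and $\lambda(n+1)=0$, and the next time is not a reset. At any other time, clause 4 gives $\lambda(n)\le\lambda(n+1)$. It also gives an agent that enters $L$ between $n$ and $n+1$ and is alive throughout $[n,n+2]$. By (b), some $a_i$ enters $L$ as well, so $\lambda(n)<\lambda(n+1)$. By (a), the agent $a_i$ satisfies $H$ at this time iff $\lambda(n)<i\le\lambda(n+1)$.

So successive resets are at most $k+1$ apart. Between them, the current tiles spell a row $t_1\cdots t_m$ with $m\le k$, by clauses 3 and 5. The sweep splits $\{1,\dots,k\}$ into $m$ non-empty consecutive intervals. By clauses 6 and 7, the agents of the $j$th interval carry $t_j$ when the sweep begins, and carry $\Ver$-successors of $t_j$ when it ends.

The parity of the tile carried by $a_i$ never changes, and adjacent tiles of a row have different parities. The intervals are therefore the maximal intervals of constant parity, and these are the same in every sweep. Hence all the rows have the same length, and consecutive rows are related by $\Ver$ in every column.

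The number $k$ does not depend on $n_1$. For large enough $n_1$ some row occurs twice, and repeating the part between its two occurrences gives a solution.
\end{proof}

Erasing the index $x$ turns $\phi^{\rm inc}$ and $\phi^{\rm con}$ into formulas with one variable and one ordinary modality, and does not affect satisfiability. Validity is the complement of satisfiability of the negation, so we obtain the following.

\begin{corollary}
For the one variable first order modal $\mu$-calculus over arbitrary frames, without equality or constants, satisfiability is $\Sigma^0_1$-hard and the valid formulas are not recursively enumerable. This holds over increasing and over constant domains. Over constant domains, satisfiability is $\Sigma^0_1$-hard already for formulas with two unnested least fixed points and no greatest fixed point.
\end{corollary}

\subsection{The full logic over increasing agent models}

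\begin{theorem}\label{thm:re}
A formula of $\MT$ is satisfiable in an increasing agent model iff it has a certificate of finite size. Hence this satisfiability problem is recursively enumerable.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{lem:unfold}. For the other, take a model $M$, a positional winning strategy on its true positions, and signatures from Fact~\ref{fact:sig}. Give false positions a new largest value $\infty$. All these values lie in a well-ordered set $O$.

For $e=(w,a,u)\in R$ and $b\in\delta(w)$, let $v_e(b)\in O^Q$ list the values of the tokens on $(u,a,b)$. Let $U_e$ be the upward closure of $\{v_e(b)\mid b\in\delta(w)\}$. Apply Fact~\ref{fact:wqo} to the complements of these sets. We get finitely many transitions $e_i=(w_i,a_i,u_i)$ such that every $U_e$ is contained in some $U_{e_i}$. Choose finite sets $B_i\subseteq\delta(w_i)$ that realize the minimal elements of $U_{e_i}$.

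Replace each $e=(w,a,u)$ by an edge $(w,a,f,u_i)$ with $U_e\subseteq U_{e_i}$. Put $f(a)=a_i$. For $b\ne a$, choose $f(b)\in B_i$ with $v_{e_i}(f(b))\le v_e(b)$.

A modal move along the new edge reaches a position whose value is at most that of the position reached along $e$. This includes positions where both variables denote $a$. Indeed, their values are coordinates of every $v_e(b)$, and the corresponding values for $a_i$ are the same coordinates of every $v_{e_i}(b')$.

So Eve's old strategy keeps play among the formerly true positions, and it still wins by (S1) and (S2). The resulting certificate has finite entry size, and Lemma~\ref{lem:shrink} makes its size finite. To enumerate the satisfiable formulas, apply Lemma~\ref{lem:automaton} for $N=1,2,\dots$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\{\forall,\nu\}\not\subseteq S$, then all formulas of $\MT[S]$ are tame. If $\forall\notin S$, they are strictly tame. Every $\MT[S]$ contains $\Pi_1$. So Corollary~\ref{cor:2exp} gives the decidable cases. Theorem~\ref{thm:undec} gives the remaining lower bounds and item 3. Theorem~\ref{thm:re} gives membership in $\Sigma^0_1$ over increasing agent models.
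\end{proof}

\section{Discussion}

We have classified the fragments $\MT[S]$ over both kinds of model. Guarded recursion can carry two agents, and can replace them through existential quantifiers with arbitrary alternation, at doubly exponential cost. The obstacle to decidability is a least fixed point that passes through a universal quantifier, and it is already present with one variable. Over increasing agent models the obstacle also needs a greatest fixed point in the same loop. There, every satisfiable formula still has a certificate of finite size, but Theorem~\ref{thm:undec} and Lemma~\ref{lem:automaton} rule out a computable bound on that size.

Some questions remain. For the full logic over constant agent models we have proved $\Sigma^0_1$-hardness but no matching upper bound. Our constructions merge and duplicate agents, so they do not cover equality. They also use arbitrary frames. For epistemic applications, the most useful next step would be to settle the decidable cases when each agent's accessibility relation is an equivalence.

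\end{document}
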